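\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\OPTc}{\mathsf{OPT}_{\mathsf{cut}}}
\newcommand{\E}{\mathrm{E}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\title{A Short Analysis of Hyperplane Rounding\\ for Modularity Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modularity measures how well a partition of a graph captures its communities.
Kawase, Matsui, and Miyauchi (2016) proved that rounding a semidefinite relaxation with a suitable number of random hyperplanes
maximizes modularity up to an additive error of
$\cos\left(\frac{3-\sqrt5}{4}\pi\right)-\frac{1+\sqrt5}{8}<0.42084$.
They also gave an explicit error bound that tends to $0$ as the optimum tends to $1$.

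We give a short proof of both statements, for the same algorithm and with the same bounds.
We write the rounding loss exactly as a weighted sum of values of one concave function.
The remaining steps rest on the fact that a concave function on an interval is smallest at an endpoint.
The proof needs no derivatives or convex envelopes.
\end{abstract}

\section{Introduction}
Community detection seeks to split a network into groups that are dense inside and sparsely joined to one another.
A standard objective is the \textit{modularity} of Newman and Girvan~\cite{NG}.
For a simple undirected graph $G=(V,E)$ with $n$ vertices and $m\geq 1$ edges, a partition $\mathcal{C}$ of $V$ has modularity
\[
Q(\mathcal{C})=\sum_{C\in\mathcal{C}}\ \sum_{i,j\in C}q_{ij},
\qquad q_{ij}=\frac{A_{ij}}{2m}-\frac{d_id_j}{4m^2},
\]
where $A$ is the adjacency matrix and $d_i$ is the degree of $i$.
Let $\OPT$ be the largest modularity of a partition.
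It is NP-hard to compute $\OPT$~\cite{Br}, and attention has turned to algorithms that come within an additive error of it.

Dinh, Li, and Thai~\cite{DLT} obtained the error $0.4672$ by semidefinite programming (SDP).
Kawase, Matsui, and Miyauchi~\cite{KMM} lowered it to less than $0.42084$.
Their theorem has a second part, which gives a smaller error when $\OPT$ exceeds $0.82534\ldots$.
This part compares their algorithm, which uses $O(\log n)$ hyperplanes, with the bound for the best unrestricted number of hyperplanes.

\subsection{Our Contribution}
The algorithms and guarantees below are those of~\cite{KMM}; we contribute simpler proofs.
All comparisons and statement numbers refer to the arXiv version of that paper.
\begin{enumerate}
\item We prove both parts of the main theorem~\cite[Theorem~1]{KMM}, including its instance-dependent factor and its strict inequality.
\item We apply the same approach to the maximum modularity cut problem and to three variants of modularity.
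\end{enumerate}

\paragraph{First result.}
The proof is simplified in three places.

First, \cite[Lemmas~1--3]{KMM} bound the positive and negative terms of the objective by two convex envelopes,
track an average for each, and then eliminate one average.
We estimate the loss instead. Its negative terms can be discarded outright (Lemma~\ref{lem:loss}).

Second, the upper bound in \cite[Lemma~4]{KMM} depends on the signs of two transcendental derivatives over whole intervals.
We replace these sign conditions by two function values, at the angles $\pi/6$ and $\pi/5$ (Lemma~\ref{lem:peak}).

Third, \cite{KMM} twice has to rule out other numbers of hyperplanes.
This takes five cases in Lemma~4 there, and an appendix with two cases and three auxiliary facts for Lemma~5.
We show that both tasks are instances of one short statement (Lemma~\ref{lem:stop}). This is the largest saving.

\paragraph{Second result.}
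Estimating the loss also gives the guarantee for bipartitions~\cite[Theorem~2]{KMM} without its five preparatory lemmas.
The weighted, directed, and bipartite variants need only a change of notation.

\subsection{Related Work}
\paragraph{Hyperplane rounding.}
The technique is due to Goemans and Williamson~\cite{GW}.
Charikar, Guruswami, and Wirth~\cite{CGW} took the better of two and three hyperplanes for correlation clustering,
and \cite{DLT} transferred this to modularity.
The closest work is~\cite{KMM}, which contains the only earlier proof of the full theorem known to us.
From it we keep the functions $g_k$ defined below, their concavity, the crossing point of $g_2$ and $g_3$,
the use of Jensen's inequality, and the idea of examining $g_{k+1}-g_k$.

\paragraph{Other roundings.}
Garc\'ia-Soriano and Miyauchi~\cite{GM} recently reached the better worst-case error $0.3790$
by Frieze--Jerrum rounding with seven Gaussian vectors.
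Their result concerns a different algorithm, and its proof uses Hermite expansions and computer-certified numerical integration.

\paragraph{Elementary estimates.}
Inequality~\eqref{eq:q} is a variant of the bound $\OPT\leq 1-1/n$ of DasGupta and Desai~\cite{DD}.
The polynomial inequality inside Lemma~\ref{lem:stop} is known in another setting:
it amounts to the lower bound $2(1-2^{-k})$ on the growth rate of the $k$-step Fibonacci numbers (see Wolfram~\cite{Wo}).
We prove both estimates here.

\subsection{Preliminaries}
Sums over $i,j$ range over all ordered pairs of vertices, including $i=j$. We have $\sum_{i,j}q_{ij}=0$. Put
\[
q=\sum_{q_{ij}>0}q_{ij}.
\]
Some $q_{ii}$ is negative, so $q>0$.
Since $A_{ij}\leq d_j$, each $q_{ij}$ is at most the nonnegative number $\frac{A_{ij}}{2m}\left(1-\frac{d_i}{2m}\right)$.
Summing and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:q}
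q\leq 1-\sum_i\left(\frac{d_i}{2m}\right)^2\leq 1-\frac1n.
\end{equation}
Our main tool is the following fact, which holds because a concave function lies above its chords.

\begin{fact}\label{fact}
If $g$ is concave on $[u,v]$ with $g(u)\geq c$ and $g(v)\geq c$, then $g\geq c$ on $[u,v]$.
If either endpoint inequality is strict, then $g>c$ on $(u,v)$.
\end{fact}

\subsection{Paper Organization}
Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:analysis} proves the main theorem.
Sections~\ref{sec:cut} and~\ref{sec:related}, which that proof does not use, treat bipartitions and the variants.
Section~\ref{sec:concl} concludes.

\section{Algorithm}\label{sec:alg}
The relaxation is
\[
\text{maximize }\sum_{i,j}q_{ij}x_{ij}
\quad\text{subject to}\quad X=(x_{ij})\succeq 0,\quad x_{ii}=1,\quad x_{ij}\geq 0 .
\]
As in~\cite{KMM}, we work with an optimal solution $X^*=(x^*_{ij})$ and disregard the arbitrarily small error of a polynomial-time solver.
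The entries of $X^*$ lie in $[0,1]$, and so does their weighted average
\[
z=\frac1q\sum_{q_{ij}>0}q_{ij}x^*_{ij},
\]
which is called $z^*_+$ in~\cite{KMM}.
For any partition, the $0$--$1$ matrix that records which pairs share a part is feasible. Hence
\begin{equation}\label{eq:relax}
\OPT\leq\sum_{i,j}q_{ij}x^*_{ij}\leq qz .
\end{equation}

The procedure \textsf{Hyperplane}($k$) writes $X^*$ as the Gram matrix of unit vectors
and draws $k$ independent uniformly random hyperplanes through the origin.
In its output $\mathcal{C}_k$, two vertices share a part if no hyperplane separates their vectors.
One hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$~\cite{GW}.
Thus $i$ and $j$ share a part with probability $t(x^*_{ij})^k$, where
\[
t(x)=1-\frac{\arccos x}{\pi}.
\]
For integers $k\geq1$ and $x\in[0,1]$, let
\[
g_k(x)=x-t(x)^k+2^{-k}.
\]
The algorithm of~\cite{KMM} is \textsf{Hyperplane}($k^*$), where $k^*$ minimizes $g_k(z)$ over
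\[
1\leq k\leq K:=\max\{3,\lceil\log_2 n\rceil\}.
\]

\section{Analysis}\label{sec:analysis}
The cosine is decreasing and concave on $[0,\pi/2]$, so its inverse is concave on $[0,1]$.
There $t$ is therefore convex, with values in $[1/2,1]$. Its powers are convex as well, and so \textit{every $g_k$ is concave}.

\begin{lemma}\label{lem:loss}
For every $k\geq1$, we have $\E[Q(\mathcal{C}_k)]\geq\OPT-q\,g_k(z)$.
\end{lemma}
\begin{proof}
Since $g_k(0)=0$ and $g_k(1)=2^{-k}$, Fact~\ref{fact} gives $g_k\geq0$. By~\eqref{eq:relax} and $\sum_{i,j}q_{ij}=0$,
\[
\OPT-\E[Q(\mathcal{C}_k)]
\leq\sum_{i,j}q_{ij}\bigl(x^*_{ij}-t(x^*_{ij})^k\bigr)
=\sum_{i,j}q_{ij}\,g_k(x^*_{ij})
\leq q\,g_k(z).
\]
The last step drops the terms with $q_{ij}\leq 0$ and applies Jensen's inequality to the others.
\end{proof}

The constants of the theorem are
\begin{gather*}
\xi=\cos\Bigl(\frac{3-\sqrt5}{4}\pi\Bigr)=0.82534\ldots,\qquad
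\tau=t(\xi)=\frac{1+\sqrt5}{4}=0.80901\ldots,\\
\gamma=\xi-\frac{\tau}{2}=0.42083\ldots.
\end{gather*}
Two hyperplanes suffice to the left of $\xi$, and three suffice to the right.

\begin{lemma}\label{lem:peak}
We have $g_2(\xi)=g_3(\xi)=\gamma$. Moreover, $g_2<\gamma$ on $[0,\xi)$ and $g_3<\gamma$ on $(\xi,1]$.
\end{lemma}
\begin{proof}
The equation $4\tau^2=2\tau+1$ gives $\tau^2-\frac14=\tau^3-\frac18=\frac\tau2$, which is the first claim.
Next, $\cos\frac\pi5<\xi<\cos\frac\pi6$, and
\[
g_2\Bigl(\cos\frac\pi6\Bigr)=\frac{\sqrt3}{2}-\frac49=0.4215\ldots,\qquad
g_3\Bigl(\cos\frac\pi5\Bigr)=\frac{1+\sqrt5}{4}-\frac{387}{1000}=0.4220\ldots
\]
both exceed $\gamma$.
If $g_2(x)\geq\gamma$ for some $x<\xi$, then Fact~\ref{fact} on $[x,\cos\frac\pi6]$ gives $g_2(\xi)>\gamma$.
If $g_3(x)\geq\gamma$ for some $x>\xi$, then Fact~\ref{fact} on $[\cos\frac\pi5,x]$ gives $g_3(\xi)>\gamma$.
Both conclusions contradict the first claim.
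\end{proof}

The last lemma says when a further hyperplane cannot improve the bound. We will use it at $x=\xi$ and at $x=\OPT$.

\begin{lemma}\label{lem:stop}
Let $x\in[\xi,1]$. Then $g_1(x)\geq\frac12$, and $g_{k+1}(x)\geq g_k(x)$ whenever $x\leq1-2^{-k}$.
\end{lemma}
\begin{proof}
We have $g_1(\xi)=\xi-\tau+\frac12>\frac12=g_1(1)$. By Fact~\ref{fact}, $g_1(x)\geq\frac12$, that is, $t(x)\leq x$.
If $x\leq 1-2^{-k}$, then $s=t(x)$ therefore lies in $[\frac12,1-2^{-k}]$. The inequality $g_{k+1}(x)\geq g_k(x)$ reads
\[
s^k(1-s)\geq2^{-k-1}.
\]
The left side has a concave logarithm, so by Fact~\ref{fact} it is enough to check the endpoints.
At $s=\frac12$ there is equality. At $s=1-2^{-k}$, Bernoulli's inequality gives $s^k\geq1-k2^{-k}\geq\frac12$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{KMM}}]\label{thm:main}
The output of \textsf{Hyperplane}($k^*$) satisfies
\[
\E[Q(\mathcal{C}_{k^*})]\geq\OPT-q\left(\cos\Bigl(\frac{3-\sqrt5}{4}\pi\Bigr)-\frac{1+\sqrt5}{8}\right)>\OPT-0.42084 .
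\]
If $\OPT\geq\cos\bigl(\frac{3-\sqrt5}{4}\pi\bigr)$, then also
\[
\E[Q(\mathcal{C}_{k^*})]>\OPT-q\min_{k\in\mathbb{Z}_{>0}}g_k(\OPT).
\]
\end{theorem}
\begin{proof}
Put $c=g_{k^*}(z)$, so that $\E[Q(\mathcal{C}_{k^*})]\geq\OPT-qc$ by Lemma~\ref{lem:loss}.
Since $K\geq3$, Lemma~\ref{lem:peak} gives $c\leq\gamma$, with strict inequality unless $z=\xi$.
This proves the first part.

Now let $\OPT\geq\xi$. By~\eqref{eq:q} and~\eqref{eq:relax}, $\OPT\leq(1-2^{-K})z$.
In particular $\OPT\in[\xi,z)$, and so $c<\gamma$.
Since $\xi<1-2^{-3}$, Lemmas~\ref{lem:peak} and~\ref{lem:stop} give
\[
g_1(\xi)>\gamma=g_2(\xi)=g_3(\xi)\leq g_4(\xi)\leq\cdots.
\]
For $k\leq K$ we thus have $g_k(\xi)>c$, while $g_k(z)\geq c$ by the choice of $k^*$.
Fact~\ref{fact} yields $g_k(\OPT)>c$.
For $k>K$, Lemma~\ref{lem:stop} gives $g_k(\OPT)\geq g_K(\OPT)$, because $\OPT\leq1-2^{-K}$.
Hence $\min_{k\geq1}g_k(\OPT)$ is attained and exceeds $c$. As $q>0$, the second part follows.
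\end{proof}

\section{Maximum Modularity Cut}\label{sec:cut}
Let $\OPTc$ be the largest modularity of a partition into at most two parts.

\subsection{Algorithm}
The algorithm, due to Agarwal and Kempe~\cite{AK}, maximizes $\sum_{i,j}q_{ij}(1+x_{ij})/2$
over positive semidefinite matrices with unit diagonal.
The matrices of the form $(\sigma_i\sigma_j)$ with $\sigma_i=\pm1$ show that the maximum is at least $\OPTc$.
An optimal solution, again denoted by $X^*$, is rounded with one hyperplane to give a partition $\mathcal{C}_{\mathrm{out}}$.

\subsection{Analysis}
The role of $g_k$ is now played by the odd function
\[
h(x)=\frac{1+x}{2}-t(x)=\frac x2-\frac{\arcsin x}{\pi}\qquad(-1\leq x\leq1).
\]
On $[0,1]$ it is concave, vanishes at both ends, and peaks at $b=\sqrt{\pi^2-4}/\pi$, where $h'(b)=0$ and $h(b)=0.10525\ldots$.
Let $\alpha=\min_{-1<x\leq1}2t(x)/(1+x)=0.878567\ldots$ be the constant of Goemans and Williamson~\cite{GW}.
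The following bound combines the two parts of \cite[Theorem~2]{KMM}.

\begin{theorem}
The partition $\mathcal{C}_{\mathrm{out}}$ satisfies
\[
\E[Q(\mathcal{C}_{\mathrm{out}})]\geq\OPTc-h\bigl(\max\{2\,\OPTc,b\}\bigr)-\frac{1-\alpha}{2}>\OPTc-0.16598 .
\]
\end{theorem}
\begin{proof}
Put $y=\sum_{i,j}\frac{A_{ij}}{2m}x^*_{ij}$ and $w=\sum_{i,j}\frac{d_id_j}{4m^2}x^*_{ij}$.
Positive semidefiniteness gives $w\geq0$, so $2\,\OPTc\leq y-w\leq y$. Since $h$ is odd,
\[
\OPTc-\E[Q(\mathcal{C}_{\mathrm{out}})]\leq\sum_{i,j}q_{ij}h(x^*_{ij})
=\sum_{i,j}\frac{A_{ij}}{2m}h(x^*_{ij})+\sum_{i,j}\frac{d_id_j}{4m^2}h(-x^*_{ij}).
\]
The function $H(x)=h(\max\{x,b\})$ is concave, nonincreasing, and at least $h$ on $[-1,1]$.
By Jensen's inequality, the first sum on the right is at most $H(y)\leq H(2\,\OPTc)$.
The definition of $\alpha$ gives $h(-x)\leq(1-\alpha)(1-x)/2$, so the second sum is at most $(1-\alpha)(1-w)/2\leq(1-\alpha)/2$.
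Finally, $h(b)+(1-\alpha)/2=0.16597\ldots$.
\end{proof}

\section{Related Problems}\label{sec:related}
The three variants considered in~\cite{KMM} all have coefficients $q_{ij}=\mu_{ij}-r_ic_j$,
where $\mu$ is a probability distribution on $V\times V$ with row sums $r_i$ and column sums $c_j$.
For weighted modularity~\cite{Ne}, $\mu$ is proportional to the matrix of edge weights.
For directed modularity~\cite{LN}, it is uniform on the arcs.
For bipartite modularity~\cite{Ba}, it is uniform on the edges, oriented from the first side to the second.
If $q=0$, then all coefficients vanish and every partition is optimal.

\begin{corollary}
When $q>0$, both parts of Theorem~\ref{thm:main} hold for weighted, directed, and bipartite modularity.
\end{corollary}
\begin{proof}
The only further properties of the coefficients that we used are $\sum_{i,j}q_{ij}=0$ and $q\leq1-1/n$.
The first is clear. For the second, $\mu_{ij}\leq c_j$ gives $q_{ij}\leq\mu_{ij}(1-r_i)$, and so $q\leq1-\sum_ir_i^2\leq1-1/n$.
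\end{proof}

\section{Conclusions}\label{sec:concl}
The theorem of Kawase, Matsui, and Miyauchi follows from an identity for the rounding loss,
one application of Jensen's inequality, and endpoint checks for concave functions.
The proof of Lemma~\ref{lem:loss} applies to any rounding in which two vertices share a part
with a probability that is a convex function of $x^*_{ij}$.
A natural next step would be a proof of the error $0.3790$ of~\cite{GM} that can likewise be checked by hand.

\end{document}
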